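# Least Favorable Smoothing: Exact Minimax Learning of Distributions in Subspace Robust Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace robust Wasserstein distance $S_k$ compares high-dimensional distributions by charging transport only in the $k$ directions where it is largest. The number of samples needed to learn a distribution in this distance has been known only up to undetermined factors in the exponent. We determine the minimax risk, including its leading constant. On the unit ball of a Hilbert space, the squared risk is $(1+o(1))\,k/(2e\log n)$ for $k\le 2\log n$. For fixed $k$, accuracy $\varepsilon$ therefore requires $\exp\{(1+o(1))\,k/(2e\varepsilon^2)\}$ samples. One formula covers ellipsoids of growing dimension and all $k$, including the ordinary Wasserstein distance. The optimal estimator is a least favorable mixture, in the sense of StablePCA, of Gaussian smoothing kernels, and it is computed by gradient ascent on the Fantope. Finally, we show that the empirical measure is not optimal. Its risk is given by a packing problem, and on the Hilbert ball it needs at least $n^{1.12}$ samples to match what the optimal estimator achieves with $n$.

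## 1 Introduction

Learning a distribution from samples is a basic problem of unsupervised learning, and Wasserstein distances are a standard way to score the result. Their weakness is dimension. In $\mathbb R^d$ with $d\ge5$, the worst-case error is of order $n^{-1/d}$ (Dudley, 1969; Fournier and Guillin, 2015). On the unit ball of a Hilbert space, no estimator is uniformly consistent.

Paty and Cuturi (2019) proposed the subspace robust Wasserstein (SRW) distance as a more stable alternative that can still be computed by convex optimization. Vasan (2025) showed that it restores uniform consistency on the Hilbert ball, at a logarithmic rate. At such a rate, bounds up to constants say little about sample size. If the squared risk is $c/\log n$, then accuracy $\varepsilon$ takes $\exp(c/\varepsilon^2)$ samples, and doubling $c$ squares this number. What is the true exponent, and which estimator attains it?

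The obvious candidate is the empirical measure, but it turns out to have the wrong exponent. A better estimator moves the observations, and it must keep their displacement small in every $k$-dimensional subspace at once.

### 1.1 Our results and contributions

We meet this requirement with the central idea of StablePCA (Wang et al., 2025). That method seeks a subspace that explains variance under the worst mixture of several data sources. Relaxing projections to the Fantope makes the problem a bilinear game. Its dual solution is a *least favorable mixture*, whose $k$ largest eigenvalues have the smallest sum.

In StablePCA this mixture is the adversary. Here it is the estimator: the sources are randomized ways of smoothing the data, and their second-moment matrices record the displacement they cause. The contributions are as follows.

1. For distributions on an ellipsoid with squared semi-axes $a_1\ge a_2\ge\cdots$ and growing dimension, the minimax squared SRW risk is
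$$
(1+o(1))\ \sup_{m\ge1}\ \min\Big\{1,\frac km\Big\}\Big(\frac{a_1\cdots a_m}{n^2}\Big)^{1/m}
$$
(Theorem 3). The upper and lower bounds are nonasymptotic, and the estimator is efficiently computable (Theorems 1 and 2).

2. The formula gives $k/(2e\log n)$ on the Hilbert ball. It also gives exact constants for the ordinary Wasserstein distance on high-dimensional balls and Sobolev ellipsoids (Proposition 3).

3. The empirical measure loses at most a factor of two (Theorem 4). On the Hilbert ball, with $k=o(\log n)$, its risk equals an optimal squared packing distance to first order and exceeds the minimax risk by at least 12% (Theorem 5).

### 1.2 Related literature

**Subspace robust distances.** The closest work is Vasan (2025), which bounds the risk of the empirical measure. For $k=1$, the bounds first obtained there on the squared risk are of order $1/\log n$ from below and $\log\log n/\log n$ from above. The lower bound extends to general $k$. We treat all estimators and identify the constant. Paty and Cuturi (2019) already wrote $S_k$ as a game over the Fantope, with both marginals fixed. Our game also chooses one of the marginals. The nonconvex projection robust distance is smaller and has polynomial rates (Lin et al., 2021; Niles-Weed and Rigollet, 2022; Boedihardjo, 2025).

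**Wasserstein estimation.** Rates in terms of covering numbers appear in Weed and Bach (2019) and Singh and Póczos (2018). Lei (2020) treats ellipsoidal classes in function spaces. Talagrand (1992) found the high-dimensional constant for matching uniform samples in a cube, and Fournier (2023) gave explicit upper bounds for the empirical measure. To our knowledge, exact minimax constants in the sense of Pinsker (1980) were not known for the classes considered here.

**Quantization and information theory.** Several of our tools are classical. The kernel in Section 3.1 is the Gaussian test channel of rate–distortion theory (Cover and Thomas, 2006), with a noise level that depends on the input. Its guarantee is a fractional version of volume formulas for covering ellipsoids (Gordon et al., 1987; Dumer et al., 2004; Luschgy and Pagès, 2004). Lemma 1 is an elementary form of soft covering (Han and Verdú, 1993). The factor of two in Theorem 4 comes from posterior sampling, as in Blau and Michaeli (2019).

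### 1.3 Notations

We work in $\mathbb R^d$ with $1\le d\le\infty$, where $\mathbb R^\infty$ means $\ell_2$, and we call operators matrices. For $V\succeq0$, let $\|V\|_{(k)}$ be the sum of its $k$ largest eigenvalues. We write $\langle M,V\rangle={\rm Tr}(MV)$ and $\|x\|_M^2=\langle x,Mx\rangle$.

A kernel $K$ assigns a probability measure $K_x$ to each point $x$, and $\mu K=\int K_x\,\mu(dx)$. Total variation, ${\rm TV}$, is half the $L_1$ distance. The empirical measure of $n$ independent draws from $\mu$ is $\mu_n$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

## 2 The Estimation Problem: Definitions and Interpretations

Section 2.1 recalls the distance, Section 2.2 states the problem, and Section 2.3 connects it to multi-source PCA.

### 2.1 Review of the SRW Distance

For a coupling $\pi$ of $\mu$ and $\nu$, let $V_\pi=\int(x-y)(x-y)^\top d\pi$. For $1\le k\le d$, the SRW distance is defined by
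$$
S_k^2(\mu,\nu)=\inf_\pi\|V_\pi\|_{(k)}.
$$
Thus $S_k\le S_d=W_2$. Ky Fan's principle gives
$$
\|V\|_{(k)}=\sup_{M\in\mathcal F^k}\langle M,V\rangle,\qquad \mathcal F^k=\{M:\ 0\preceq M\preceq I,\ {\rm Tr}(M)\le k\}. \tag{1}
$$
We call $\mathcal F^k$ the Fantope, allowing trace below $k$ for convenience. Gluing couplings and applying Minkowski's inequality for each $M$ shows that $S_k$ satisfies the triangle inequality.

### 2.2 Formulation of the Minimax Problem

Let $1\ge a_1\ge a_2\ge\cdots>0$, let $A={\rm Diag}(a)$, and set
$$
\Theta=\{A^{1/2}z:\ \|z\|\le1\}.
$$
The Hilbert ball is the case $d=\infty$ and $A=I$. We observe $n$ independent draws from an unknown distribution $\mu$ on $\Theta$. The minimax risk and the risk of the empirical measure are
$$
\mathcal R_n=\inf_{\widehat\mu}\sup_\mu\ \mathbb E\,S_k^2(\widehat\mu,\mu),\qquad \mathcal E_n=\sup_\mu\ \mathbb E\,S_k^2(\mu_n,\mu).
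$$
The infimum is over all estimators, which may be randomized and need not be supported on $\Theta$.

For $N\ge1$ and finite integers $1\le m\le d$, define
$$
c_m=\min\Big\{1,\frac km\Big\},\qquad \psi_m(N)=c_m\Big(\frac{a_1\cdots a_m}{N^2}\Big)^{1/m},\qquad \Psi_k(N)=\sup_m\psi_m(N). \tag{2}
$$
The function $\Psi_d$ is obtained by setting every $c_m=1$.

### 2.3 Geometric Interpretation: Kernels as Sources

For sources with second moments $\Sigma^{(l)}$ and mixtures $\Sigma(\omega)=\sum_l\omega_l\Sigma^{(l)}$, Wang et al. (2025) use the identity
$$
\max_{M\in\mathcal F^k}\min_l\ \langle M,\Sigma^{(l)}\rangle=\min_\omega\|\Sigma(\omega)\|_{(k)}. \tag{3}
$$
If some source has small variance against each single $M$, then one mixture has small variance in all $k$-dimensional subspaces.

Our sources are kernels from $\Theta$ to $\Theta$, with displacement matrices
$$
V(\mu,K)=\iint(x-y)(x-y)^\top K_x(dy)\,\mu(dx).
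$$
By definition, $S_k^2(\mu,\mu K)\le\|V(\mu,K)\|_{(k)}$. We restrict attention to kernels for which $\mu K$ is easy to learn.

**Definition 1 (Size of a kernel).** A kernel has *size at most $N$* if there is a probability measure $q$ such that $K_x\le Nq$ for all $x\in\Theta$.

For such a kernel, $\mu_nK$ is close to $\mu K$ in total variation once $n\gg N$. A quantizer with $N$ outputs is one example. Mixing quantizers increases their number of outputs, but it does not increase their size, so the principle behind (3) applies.

It is therefore enough to handle one metric $M$ at a time, which amounts to covering the ellipsoid $M^{1/2}\Theta$. The hardest metrics turn out to be $c_m$ times the projection onto the first $m$ coordinates. For these, comparing volumes gives the squared radius $\psi_m(N)$.

## 3 Fantope Linearization and Algorithm

Section 3.1 constructs the response to a fixed $M$. Section 3.2 mixes these responses.

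### 3.1 A Kernel for a Fixed Metric

Fix $\theta\in(0,1/2]$ and $N\ge1$, and put $r^2=e^{2\theta}\Psi_k(N)$. Let $M\in\mathcal F^k$ have finite rank, or let $M=I$ and $k=d$.

Let $\sigma_1^2\ge\cdots\ge\sigma_m^2$ be the eigenvalues of $A^{1/2}MA^{1/2}$ that exceed $r^2$, with orthonormal eigenvectors $e_1,\dots,e_m$. For $x=A^{1/2}z\in\Theta$, set
$$
z_i=\langle z,e_i\rangle,\quad u_i=\frac{r^2}{\sigma_i^2},\quad h=\sum_{i\le m}(1-u_i),\quad s=\sum_{i\le m}(1-u_i)z_i^2,\quad \tau=\Big\lceil\frac{h+\theta^{-2}}{s+\theta}\Big\rceil.
$$
The measure $K^M_x$ is the law of the following point $Y$.

1. Draw $\zeta_i=(1-u_i)z_i+\sqrt{u_i(1-u_i)/\tau}\,g_i$ for $i\le m$, with independent standard normal $g_i$.
2. Let $D=\sum_{i\le m}(z_i-\zeta_i)^2/u_i$. Repeat the draw until $D$ is within two standard deviations of its mean.
3. Let $\bar\zeta$ be the projection of $\zeta$ onto the unit ball of $\mathbb R^m$ in the norm $(\sum_i\sigma_i^2\zeta_i^2)^{1/2}$. Return $Y=A^{1/2}\sum_i\bar\zeta_ie_i$.

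If $m=0$, then $Y=0$. The construction does not depend on the choice of eigenbasis and is measurable in $(M,x)$. The next result is proved in Appendix A.1.

**Proposition 1 (Response to a fixed metric).** There is a constant $\Lambda\ge1$, depending only on $\theta$, such that $K^M$ has size at most $\Lambda N$ and, for every $x\in\Theta$,
$$
\|x-Y\|_M^2\le(1+8\theta)e^{2\theta}\,\Psi_k(N)\quad\text{almost surely}.
$$

The choice $\tau\approx h/s$ controls the displacement and the size at every point of the ellipsoid simultaneously.

### 3.2 Gradient Algorithm for the Least Favorable Mixture

There are infinitely many sources, and their matrices depend on the unknown $\mu$. We therefore solve the game by stochastic gradient ascent, using one observation per step. Let $\Pi$ denote Frobenius projection onto $\mathcal F^k$. It shifts eigenvalues down and clips them to $[0,1]$, so it preserves finite rank.

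> **Algorithm 1: Least favorable smoothing**
>
> **Input:** observations $X_1,\dots,X_n$; ellipsoid $\Theta$; rank $k$; accuracy $\theta$. Put $L=\Lambda\theta^{-6}$ and assume $n\ge L$.
>
> 1. Set $T=\lfloor n/2\rfloor$. Let $N\ge1$ be the smallest real number with $\Psi_k(N)\le e^{2\theta}\Psi_k(n/L)$.
> 2. If $k>\sqrt n$, let $\bar K=K^I$, constructed with $d$ in place of $k$, and go to step 5.
> 3. Set $M_1=0$ and $\eta=\frac14\sqrt{k/T}$. For $t=1,\dots,T$, draw $Y_t$ from $K^{M_t}_{X_t}$ and update
> $$G_t=(X_t-Y_t)(X_t-Y_t)^\top,\qquad M_{t+1}=\Pi(M_t+\eta G_t).$$
> 4. Let $\bar K=T^{-1}\sum_{t\le T}K^{M_t}$.
> 5. **Return** $\widehat\mu=T^{-1}\sum_{i=T+1}^{2T}\bar K_{X_i}$.

In finite dimension, an iteration takes two eigendecompositions, two scalar root computations, and at most $4/3$ Gaussian vectors on average. To sample from $\widehat\mu$, choose $t$ and $i$ uniformly and apply $K^{M_t}$ to $X_i$.

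The following constructive form of (3) uses the regret bound of Zinkevich (2003). It is proved in Appendix A.2.

**Proposition 2 (Approximate least favorable mixture).** Let $k<\infty$, $M_1=0$, and $M_{t+1}=\Pi(M_t+\eta G_t)$ with $\eta=\frac14\sqrt{k/T}$. Suppose $G_t\succeq0$ and ${\rm Tr}(G_t)\le4$. Let $V_t$ be the conditional mean of $G_t$ given the past. If $\langle M_t,V_t\rangle\le\rho$ for all $t$, then
$$
\mathbb E\,\Big\|\frac1T\sum_{t\le T}V_t\Big\|_{(k)}\le\rho+8\sqrt{k/T}.
$$

## 4 Convergence Analysis of Algorithm 1

The error has two parts: the displacement from $\mu$ to $\mu\bar K$, and the sampling error between $\mu\bar K$ and $\widehat\mu$. Propositions 1 and 2 control the first. The size of $\bar K$ controls the second. Appendix A.3 combines them.

**Theorem 1 (Risk of Algorithm 1).** For every $\Theta$, $k$, $\theta\in(0,1/2]$, $n\ge L$, and every distribution $\mu$ on $\Theta$,
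$$
\mathbb E\,S_k^2(\widehat\mu,\mu)\le(1+C\theta)\,\Psi_k(n/L)+C\theta^{-1}n^{-1/4}.
$$

The constant $L$ depends only on $\theta$. In high dimension, $\Psi_k$ varies slowly, so neither $L$ nor the last term affects the leading order.

## 5 Tightness of the Upper Bound

The same function bounds the risk of every estimator from below. The proof is in Appendix A.4.

**Theorem 2 (Minimax lower bound).** For every $\Theta$, $k$, $n$, and every integer $\ell\ge3$,
$$
\mathcal R_n\ge(1-2/\ell)\,\Psi_k(\ell^2n).
$$

The two bounds meet when the ellipsoid does not collapse to a bounded dimension.

**Condition 1 (Growing dimension).** As $n\to\infty$, the parameters $k$, $d$, and $\Theta$ may vary with $n$, provided that $d\to\infty$ (or $d=\infty$) and $\liminf_n a_m>0$ for every fixed $m$.

The condition holds for every fixed infinite-dimensional ellipsoid, and for unit balls whose dimension grows at any speed. It places no restriction on $k$. The next two results are proved in Appendix A.5.

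**Theorem 3 (Exact minimax risk).** Under Condition 1,
$$
\mathcal R_n=(1+o(1))\,\Psi_k(n).
$$
Algorithm 1 attains this risk when $\theta\to0$ sufficiently slowly.

**Proposition 3 (Instances of Theorem 3).**

(a) **Unit balls.** Suppose $A=I$, $k<\infty$, and $\min\{n,d\}\to\infty$. With $m_*=\min\{d,\max\{k,2\log n\}\}$,
$$
\mathcal R_n=(1+o(1))\,\frac{k}{m_*}\,n^{-2/m_*}.
$$
The leading term is $k/(2e\log n)$ when $k\le2\log n\le d$. It is $n^{-2/d}$ for the ordinary distance $W_2$.

(b) **Sobolev ellipsoids.** Suppose $d=\infty$ and $a_i=i^{-2\beta}$ with $\beta>0$. For $W_2$, the risk is $(1+o(1))(\beta/\log n)^{2\beta}$. For fixed $k$,
$$
\mathcal R_n=(1+o(1))\,\frac ke\Big(\frac{2\beta+1}{2\log n}\Big)^{2\beta+1}.
$$

Part (a) answers the question in the introduction. On the Hilbert ball with $k$ fixed, the smallest $n$ with $\mathcal R_n\le\varepsilon^2$ satisfies $\log n=(1+o(1))\,k/(2e\varepsilon^2)$.

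## 6 Exploration of Alternative Estimators and Targets

**The empirical measure.** The kernel $\bar K$ can also be used to analyze $\mu_n$. The proof of the following bound is in Appendix A.6.

**Theorem 4 (Loss of at most a factor of two).** In the setting of Theorem 1,
$$
\mathcal E_n\le(2+C\theta)\,\Psi_k(n/L)+C\theta^{-1}n^{-1/4}.
$$
Under Condition 1, it follows that $\mathcal E_n\le(2+o(1))\mathcal R_n$.

The minimax risk is governed by covering, whereas the empirical measure is governed by packing. For integers $N\ge2$, define
$$
\Gamma_k(N)=\sup_{x_1,\dots,x_N\in\Theta}\ \sup_{M\in\mathcal F^k}\ \min_{i\ne j}\|x_i-x_j\|_M^2.
$$
The inner problem is relaxed StablePCA with the pairwise differences as sources. The next theorem is proved in Appendix A.7.

**Theorem 5 (Strict suboptimality).** On the Hilbert ball, if $k=o(\log n)$, then $\mathcal E_n=(1+o(1))\,\Gamma_k(n)$ and
$$
\frac14\log\frac{16}7-o(1)\ \le\ \frac{\log n}{k}\,\mathcal E_n\ \le\ \frac1e+o(1).
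$$

The constant on the left is $0.2066\ldots$, while the minimax constant is $1/(2e)=0.1839\ldots$. Their ratio exceeds $1.12$. For fixed $k$ and large $n$, the empirical measure therefore needs at least $n^{1.12}$ samples to reach the risk $\mathcal R_n$.

**Estimating the distance.** One may want only the number $S_k(\mu,\nu)$, given $n$ samples from each distribution. Appendix A.8 proves the following bounds.

**Proposition 4 (Estimation of the distance).** For every $\Theta$, $k$, and $n$,
$$
\tfrac16\sqrt{\Psi_k(2n^2)}\ \le\ \inf_{\widehat S}\sup_{\mu,\nu}\mathbb E\,|\widehat S-S_k(\mu,\nu)|\ \le\ 2\sqrt{\mathcal R_n}.
$$

On the Hilbert ball, both sides have order $\min\{1,\sqrt{k/\log n}\}$. This task therefore has the same rate as learning the distribution.

## 7 Conclusions and Discussions

A least favorable mixture of smoothing kernels reduces estimation in SRW distance to covering one ellipsoid at a time, with no loss in the leading constant. This determines the minimax risk and separates it from the risk of the empirical measure.

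Two constants remain undetermined. Theorem 3 does not cover fixed finite dimension. Theorem 5 identifies $\mathcal E_n$ with $\Gamma_k(n)$ but does not evaluate the latter. An upper bound $(c+o(1))/\log n$ on $\Gamma_1(n)$ would bound the exponential rate of spherical codes with angle $\alpha$ by $c/(2-2\cos\alpha)$, so this question is tied to a long-standing problem in coding theory. We have also not optimized $\Lambda$, and we make no claim about moderate sample sizes.

## References

- Y. Blau and T. Michaeli. Rethinking lossy compression: the rate-distortion-perception tradeoff. *ICML*, 2019.
- M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. *Found. Comput. Math.*, 2025.
- T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
- I. Dumer, M. Pinsker, and V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inform. Theory*, 2004.
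- N. Fournier. Convergence of the empirical measure in expected Wasserstein distance: non-asymptotic explicit bounds in $\mathbb R^d$. *ESAIM Probab. Stat.*, 2023.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
- Y. Gordon, H. König, and C. Schütt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory*, 1987.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 1993.
- J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli*, 2020.
- T. Lin, Z. Zheng, E. Chen, M. Cuturi, and M. Jordan. On projection robust optimal transport: sample complexity and model misspecification. *AISTATS*, 2021.
- H. Luschgy and G. Pagès. Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. *J. Funct. Anal.*, 2004.
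- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.
- M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.*, 1980.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- S. Singh and B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.
- M. Talagrand. Matching random samples in many dimensions. *Ann. Appl. Probab.*, 1992.
- D. Vasan. Convergence rate of empirical measures in the subspace robust Wasserstein distance. arXiv:2512.04462, 2025.
- Z. Wang, M. Liu, J. Lei, F. Bach, and Z. Guo. StablePCA: distributionally robust learning of shared representations from multi-source data. arXiv:2505.00940, 2025.
- J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
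- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs of Main Results

All kernels below map $\Theta$ to $\Theta$. Since $\Theta$ has diameter at most $2$, their displacement matrices have trace and Frobenius norm at most $4$. Also, $\|M\|_F\le\sqrt k$ on $\mathcal F^k$.

### A.1 Proof of Proposition 1

**Step 1: the volume bound.** Write $\sigma_1^2\ge\sigma_2^2\ge\cdots$ for the eigenvalues of $A^{1/2}MA^{1/2}$. By Horn's inequality, the product of the $j$ largest singular values is submultiplicative. The $j$ largest eigenvalues of $M$ have mean at most $c_j$. The AM–GM inequality and (2) therefore give
$$
\sigma_1^2\cdots\sigma_j^2\le c_j^{\,j}\,a_1\cdots a_j\le N^2\Psi_k(N)^j.
$$
Thus $\prod_{i\le j}(\sigma_i/r)\le Ne^{-\theta j}$. In particular, $m$ is finite and
$$
\prod_{i\le m}u_i^{-1/2}\le Ne^{-\theta m}. \tag{4}
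$$
If $m=0$, then $\|x\|_M^2\le r^2$ and $K^M_x=\delta_0$, so both claims hold. Assume $m\ge1$.

**Step 2: the moments of $D$.** Put $b=\theta^{-2}$, $w=\sum_{i\le m}z_i^2$, and $J=\lceil(m+b)/\theta\rceil$. Since $0\le s\le1$ and $h\le m$, the definition of $\tau$ gives
$$
2b/3\le\tau\le J,\qquad h/\tau\le s+\theta,\qquad \tau s\le h+b+1. \tag{5}
$$
Before conditioning on acceptance, the variables $(z_i-\zeta_i)/\sqrt{u_i}$ are independent Gaussians with means $\sqrt{u_i}\,z_i$ and variances $(1-u_i)/\tau$. Hence
$$
\mathbb ED=w-s+h/\tau,\qquad v^2:={\rm Var}(D)\le2h/\tau^2+4s/\tau.
$$
By (5), $v^2\le7/\tau$, so $2v\le7\theta$. Also, $(\tau v)^2\le6m+4b+4$. Chebyshev's inequality shows that a draw is accepted with probability at least $3/4$.

**Step 3: the displacement.** The vector $(z_i)_{i\le m}$ lies in the unit ball, so projecting $\zeta$ does not increase its weighted distance to this vector. On the orthogonal complement of $e_1,\dots,e_m$, the matrix $A^{1/2}MA^{1/2}$ is at most $r^2I$. For an accepted draw,
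$$
\|x-Y\|_M^2\le r^2(D+1-w)\le r^2(1-s+h/\tau+2v)\le(1+8\theta)r^2.
$$

**Step 4: the size.** Let $P_x$ be the law of $\zeta$ before conditioning. Let $Q_\tau$ be the product of the centered Gaussians with variances $(1-u_i)/\tau$. Completing the square gives
$$
\frac{dP_x}{dQ_\tau}(\zeta)=\Big(\prod_{i\le m}u_i^{-1/2}\Big)\exp\Big\{\frac\tau2(w-D)\Big\}.
$$
On the acceptance event,
$$
\frac\tau2(w-D)\le\frac{\tau s-h}2+\tau v\le\frac{b+1}2+\sqrt{6m+4b+4}.
$$
The measure $Q=J^{-1}\sum_{j\le J}Q_j$ does not depend on $x$, and $Q_\tau\le JQ$. By (4), the law of the accepted draw is at most $\Lambda NQ$, where
$$
\Lambda=\sup_{m\ge0}\ \frac43\Big\lceil\frac{m+b}\theta\Big\rceil\exp\Big\{-\theta m+\frac{b+1}2+\sqrt{6m+4b+4}\Big\}<\infty.
$$
The map $\zeta\mapsto Y$ does not depend on $x$ either. Taking $q$ to be the image of $Q$ under this map gives $K^M_x\le\Lambda Nq$. ∎

### A.2 Proof of Proposition 2

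For $M\in\mathcal F^k$, nonexpansiveness of $\Pi$ gives
$$
\|M_{t+1}-M\|_F^2\le\|M_t-M\|_F^2-2\eta\langle M-M_t,G_t\rangle+16\eta^2.
$$
Summing yields $\sum_t\langle M-M_t,G_t\rangle\le k/(2\eta)+8\eta T=4\sqrt{kT}$. By (1),
$$
\Big\|\sum_tV_t\Big\|_{(k)}\le\sum_t\langle M_t,G_t\rangle+4\sqrt{kT}+\sqrt k\,\Big\|\sum_t(V_t-G_t)\Big\|_F.
$$
The first term has mean at most $\rho T$. The martingale differences $V_t-G_t$ are orthogonal in $L_2$, so the last norm has mean at most $4\sqrt T$. Divide by $T$. ∎

### A.3 Proof of Theorem 1

We use three lemmas, proved in Appendix B.

**Lemma 1 (Soft covering).** Let $q$ be a probability measure. Suppose $0\le f\le N$ and $\int f(x,y)\,q(dy)\le1$ for all $x$. Then
$$
\mathbb E\int\Big|\int f(x,y)\,(\mu_n-\mu)(dx)\Big|\,q(dy)\le\sqrt{N/n}.
$$
In particular, a kernel of size at most $N$ satisfies $\mathbb E\,{\rm TV}(\mu_nK,\mu K)\le\frac12\sqrt{N/n}$.

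**Lemma 2 (From total variation to transport).** If $1\le N\le n$ and a fixed kernel satisfies $\mathbb E\,{\rm TV}(\mu_nK,\mu K)\le\sqrt{N/n}$, then
$$
\mathbb E\,W_2^2(\mu_nK,\mu K)\le C\,\Psi_d(N)\sqrt{N/n}+Cn^{-1/4}.
$$

**Lemma 3 (Choice of size).** Let $N_0\ge1$, and let $N\ge1$ be smallest with $\Psi_k(N)\le e^{2\theta}\Psi_k(N_0)$. Then $N\le N_0$ and
$$
\Psi_d(N)\sqrt{N/N_0}\le15\,\theta^{-1}\Psi_k(N_0).
$$

Write $\psi=\Psi_k(n/L)$, and let $N$ be as in Algorithm 1.

**Step 1: the displacement.** We claim that
$$
\mathbb E\,\|V(\mu,\bar K)\|_{(k)}\le(1+C\theta)\psi+Cn^{-1/4}. \tag{6}
$$
Suppose $k\le\sqrt n$. The conditional mean of $G_t$ is $V(\mu,K^{M_t})$. By Proposition 1, Proposition 2 applies with $\rho=(1+8\theta)e^{4\theta}\psi$. Since $T\ge n/3$, this proves (6).

Suppose $k>\sqrt n$. For $m>k$, we have $(a_1\cdots a_m/N^2)^{1/m}\le(a_1\cdots a_k)^{1/k}$. Since $N\le n$ and $\Psi_k(N)\le1$, it follows that
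$$
\Psi_d(N)\le N^{2/k}\Psi_k(N)\le\Psi_k(N)+Cn^{-1/4}.
$$
Proposition 1 with $M=I$ now proves (6), even with the trace on the left.

**Step 2: the sampling error.** Condition on $\bar K$, which is independent of $X_{T+1},\dots,X_{2T}$. Its size is at most $\Lambda N\le\theta^6n\le T$. Apply Lemmas 1 and 2 with $T$ samples, followed by Lemma 3 with $N_0=n/L$. Since $\Psi_d$ is nonincreasing,
$$
\mathbb E\,W_2^2(\widehat\mu,\mu\bar K)\le C\,\Psi_d(N)\sqrt{\Lambda N/n}+Cn^{-1/4}\le C\theta^2\psi+Cn^{-1/4}. \tag{7}
$$

**Step 3: combination.** The triangle inequality gives
$$
S_k^2(\widehat\mu,\mu)\le(1+\theta)\|V(\mu,\bar K)\|_{(k)}+(1+\theta^{-1})W_2^2(\widehat\mu,\mu\bar K).
$$
Take expectations and substitute (6) and (7). ∎

### A.4 Proof of Theorem 2

**Step 1: small balls.** Fix $m$. Let $M$ be $c_m$ times the projection onto the first $m$ coordinates, so that $M\in\mathcal F^k$. Let $Z$ be uniform on the solid ellipsoid $\Theta\cap\mathbb R^m$. Comparing volumes shows that, for every point $y$ and every $N\ge1$,
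$$
\mathbb P\big(\|Z-y\|_M^2<\psi_m(N)\big)\le\frac{(\psi_m(N)/c_m)^{m/2}}{(a_1\cdots a_m)^{1/2}}=\frac1N. \tag{8}
$$
For later use, when $N\ge2$ is an integer, (8) lets us greedily choose $N$ points at squared $M$-distances at least $\psi_m(N)$. Therefore
$$
\Gamma_k(N)\ge\Psi_k(N). \tag{9}
$$

**Step 2: the prior.** Put $J=\ell n$ and $N=\ell^2n$. Let $\mu$ be uniform on independent copies $Z_1,\dots,Z_J$ of $Z$. Generate the observations by drawing $n$ indices uniformly from $\{1,\dots,J\}$.

Condition on these indices, the observed points, and the estimator's randomness. Then $\widehat\mu$ is fixed, while the unobserved points are still independent copies of $Z$. Let $U$ be the union of the open $M$-balls of squared radius $\psi_m(N)$ around the unobserved points. By (8) and Fubini's theorem, $\mathbb E\,\widehat\mu(U)\le J/N$.

**Step 3: the transport cost.** Let $(X,Y)$ be any coupling of $\mu$ and $\widehat\mu$. With probability at least $1-n/J-\widehat\mu(U)$, the point $X$ is unobserved and $Y\notin U$. On this event, $\|X-Y\|_M^2\ge\psi_m(N)$. By (1), the Bayes risk is at least
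$$
(1-n/J-J/N)\,\psi_m(N)=(1-2/\ell)\,\psi_m(\ell^2n).
$$
Take the supremum over $m$. ∎

### A.5 Proofs of Theorem 3 and Proposition 3

Fix $B\ge1$ and an integer $m_0\ge8$. By Condition 1, for large $n$,
$$
\Psi_k(Bn)\ge\frac{a_{2m_0}}{2m_0}(Bn)^{-1/m_0},
$$
with $a_{2m_0}$ bounded away from zero. For $m\le m_0$, we have $\psi_m(n/B)\le(n/B)^{-2/m_0}$. These terms, and also $n^{-1/4}$, are therefore $o(\Psi_k(Bn))$. For $m>m_0$, we have $\psi_m(n/B)\le B^{4/m_0}\psi_m(Bn)$.

Since $m_0$ is arbitrary, $\Psi_k(n/B)/\Psi_k(Bn)\to1$. Theorems 1 and 2 now place all limit points of $\mathcal R_n/\Psi_k(n)$ in $[1-2/\ell,\,1+C\theta]$. Letting $\ell\to\infty$ and $\theta\to0$ proves Theorem 3.

For unit balls, $\psi_m(n)$ increases while $m\le k$. For $m\ge k$, it equals $km^{-1}n^{-2/m}$, a function that increases up to $m=2\log n$ and then decreases. Rounding $2\log n$ to an integer changes its value by a factor $1+o(1)$. This proves Proposition 3(a).

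For Sobolev ellipsoids, bounded values of $m$ are negligible, as above. Stirling's formula gives $(a_1\cdots a_m)^{1/m}=(1+o(1))(e/m)^{2\beta}$ as $m\to\infty$. The function $(e/m)^{2\beta}n^{-2/m}$ is maximized at $m=(\log n)/\beta$. After multiplication by $k/m$, it is maximized at $m=2\log n/(2\beta+1)$. Substitution proves part (b). ∎

### A.6 Proof of Theorem 4

For a fixed kernel $K$, the matrix $V(\mu_n,K)$ is an average of $n$ independent matrices, each with mean $V(\mu,K)$ and Frobenius norm at most $4$. By (1),
$$
\mathbb E\,S_k^2(\mu_n,\mu_nK)\le\|V(\mu,K)\|_{(k)}+4\sqrt{k/n}. \tag{10}
$$
The left side is also at most ${\rm Tr}\,V(\mu,K)$.

Construct $\bar K$ from an independent auxiliary sample and condition on it. Draw $X$ from $\mu$ and $Y$ from $\bar K_X$. Then draw $X'$ afresh from the conditional law of $X$ given $Y$. The resulting kernel $K$ from $X$ to $X'$ satisfies $\mu K=\mu$ and
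$$
V(\mu,K)=2\,\mathbb E\,{\rm Cov}(X\mid Y)\preceq2V(\mu,\bar K).
$$
Use (6) and (10) if $k\le\sqrt n$, and their trace versions otherwise. Averaging over the auxiliary sample gives
$$
\mathbb E\,S_k^2(\mu_n,\mu_nK)\le(2+C\theta)\psi+Cn^{-1/4}.
$$
Applying a kernel cannot increase total variation, so ${\rm TV}(\mu_nK,\mu K)\le{\rm TV}(\mu_n\bar K,\mu\bar K)$. As in (7), Lemmas 1–3 give
$$
\mathbb E\,W_2^2(\mu_nK,\mu)\le C\theta^2\psi+Cn^{-1/4}.
$$
Combine the two bounds as in Step 3 of Appendix A.3. The asymptotic claim follows from Appendix A.5. ∎

### A.7 Proof of Theorem 5

We play the same game with a different family of sources. The following lemma is proved in Appendix B.4.

**Lemma 4 (Invariant kernels).** Let $2\le N\le n$ be an integer. For every $\mu$ on $\Theta$ and $M\in\mathcal F^k$, there is a kernel $K$ such that
$$
\mu K=\mu,\qquad \langle M,V(\mu,K)\rangle\le\Gamma_k(N),\qquad \mathbb E\,{\rm TV}(\mu_nK,\mu)\le2(N/n)^{1/3}.
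$$

**Step 1: upper bound by packing.** Apply Proposition 2 with $T=n$ and the deterministic matrices $G_t=V(\mu,K_t)$, where $K_t$ is the kernel from Lemma 4 for $M_t$. The average $K$ of these kernels satisfies
$$
\|V(\mu,K)\|_{(k)}\le\Gamma_k(N)+8\sqrt{k/n}.
$$
It inherits the total variation bound by convexity. Since $W_2^2\le4\,{\rm TV}$ on $\Theta$, inequality (10) and Minkowski's inequality give
$$
\sqrt{\mathcal E_n}\le\sqrt{\Gamma_k(N)}+4(k/n)^{1/4}+3(N/n)^{1/6}. \tag{11}
$$

**Step 2: lower bound by packing.** Let $\mu$ be uniform on $J>n$ distinct points. Every coupling with $\mu_n$ moves mass at least $1-n/J$ between different points. Taking the supremum over configurations and metrics gives
$$
\mathcal E_n\ge(1-n/J)\,\Gamma_k(J). \tag{12}
$$

**Step 3: comparison of the packing sizes.** Put $N=\lceil n/\log^6n\rceil$ and $\ell=\lceil\log^7n\rceil$. By (12), Theorem 4, and Proposition 3,
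$$
\Gamma_k(N)\le2\mathcal E_{\lfloor N/2\rfloor}\le Ck/\log n.
$$
By (9), taking $m=\lceil\log j\rceil$, we have $\Gamma_k(j)\ge e^{-2}\min\{1,k/\lceil\log j\rceil\}$ for every $j\ge2$. The last two terms of (11) are therefore negligible. Since $k=o(\log n)$, we also have $\Gamma_k(\ell)/\Gamma_k(N)\to\infty$.

Take configurations $(x_i)_{i\le N}$ and $(x'_j)_{j\le\ell}$ with metrics $M,M'\in\mathcal F^k$. For $t\in(0,1)$, the points $(\sqrt{1-t}\,x_i,\sqrt t\,x'_j)$ lie in the unit ball of $\ell_2\oplus\ell_2$, which is isometric to $\ell_2$. The metric $(1-t)M\oplus tM'$ lies in its Fantope. Thus
$$
\Gamma_k(N\ell)\ge\min\{(1-t)^2\Gamma_k(N),\ t^2\Gamma_k(\ell)\}.
$$
Since $t$ is arbitrary, $\Gamma_k(N\ell)=(1+o(1))\Gamma_k(N)$. By monotonicity, $\Gamma_k(n)$ lies between these quantities. Inequalities (11) and (12), with $J=N\ell$, now give $\mathcal E_n=(1+o(1))\Gamma_k(n)$.

**Step 4: the constants.** The upper constant follows from Theorem 4 and Proposition 3. For the lower constant, we use the classical greedy bound for spherical codes (Shannon, 1959).

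A cap of angle $\alpha\le\pi/2$ on the unit sphere of $\mathbb R^m$ has normalized measure at most $\sin^{m-1}\alpha$. Take $\cos\alpha=3/4$ and $m=1+\lceil2\log n/\log(16/7)\rceil$. Each cap then has measure at most $1/n$, so there are $n$ unit vectors with squared distances at least $1/2$. For large $n$ we have $m\ge k$, and the metric $(k/m)I_m$ gives $\Gamma_k(n)\ge k/(2m)$. ∎

### A.8 Proof of Proposition 4

For the upper bound, estimate both distributions and use the triangle inequality.

The lower bound is a standard collision argument. Fix $m$. By (8), there are $2n^2$ points with squared $M$-distances at least $\gamma=\psi_m(2n^2)$. Let $\nu$ be uniform on them. Under the null hypothesis, let $\mu=\nu$. Under the alternative, let $\mu$ be the empirical measure of $n^2$ hidden draws from $\nu$. As in (12), the alternative has $S_k(\mu,\nu)\ge\Delta:=\sqrt{\gamma/2}$.

With probability at least $1/2$, the $n$ observations use distinct hidden indices. In that case their law is $\nu^{\otimes n}$. The two laws of the data are therefore within total variation $1/2$. Since $|\widehat S|+(\Delta-\widehat S)_+\ge\Delta$, the two risks sum to at least $\Delta/2$. One of them is at least $\Delta/4\ge\sqrt\gamma/6$. Take the supremum over $m$. ∎

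## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

By the Cauchy–Schwarz inequality and independence, the square of the left side is at most
$$
\frac1n\iint f(x,y)^2\,\mu(dx)\,q(dy)\le\frac Nn.
$$
For the second claim, take $f(x,\cdot)=dK_x/dq$. ∎

### B.2 Proof of Lemma 2

We combine the volume bound of Gordon et al. (1987) with multiscale matching, as in Weed and Bach (2019).

**Step 1: nets.** Let $N'\ge1$ and $\rho^2=\Psi_d(N')$. Let $m$ count the indices with $\sqrt{a_i}>2\rho$. It is finite because $\prod_{i\le j}\sqrt{a_i}\le N'\rho^j$ for all $j$.

The section $\Theta_m=\Theta\cap\mathbb R^m$ contains the ball of radius $2\rho$. If points of $\Theta_m$ are more than $4\rho$ apart, the balls of radius $2\rho$ around them are disjoint and lie in $2\Theta_m$. There are thus at most $\prod_{i\le m}(\sqrt{a_i}/\rho)\le N'$ such points. Every point of $\Theta$ is within $2\rho$ of $\Theta_m$, so a maximal such set is a $6\rho$-net of $\Theta$. When $m=0$, this net is $\{0\}$.

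**Step 2: nested partitions.** Put $N_j=2^{-j}N$ for $0\le j\le J:=\lfloor\log_2N\rfloor$, and let $F=\Psi_d(N)+N^{-1/4}$. Treating $m\ge8$ and $m<8$ separately in (2) gives
$$
\Psi_d(N_j)\le2^{j/4}F.
$$
Construct a net for each $N_j$. Map each point of $\Theta$ to its nearest point in net $0$, that point to its nearest point in net $1$, and so on, with fixed tie-breaking. The fibers form nested partitions. Level $j$ has at most $N_j$ cells, each with squared diameter at most $C2^{j/4}F$. Level $J$ has one cell.

**Step 3: matching.** Leave the common part of $\mu_nK$ and $\mu K$ in place. The unmatched mass is $t_{-1}={\rm TV}(\mu_nK,\mu K)$. At each successive level, match as much of the remaining mass as possible inside each cell. After level $j$, the unmatched mass is
$$
t_j=\frac12\sum_{Q\text{ at level }j}|\mu_nK(Q)-\mu K(Q)|.
$$
Since ${\rm Var}(\mu_nK(Q))\le\mu K(Q)/n$, the Cauchy–Schwarz inequality gives $\mathbb Et_j\le\sqrt{N_j/n}$. The mass matched at level $j$ is at most $t_{j-1}$, and $t_J=0$. Hence
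$$
\mathbb E\,W_2^2(\mu_nK,\mu K)\le CF\sum_{j=0}^J2^{j/4}\,\mathbb Et_{j-1}\le CF\sqrt{N/n}.
$$
Finally, $N^{-1/4}\sqrt{N/n}\le n^{-1/4}$. ∎

### B.3 Proof of Lemma 3

Put $\psi'=e^{2\theta}\Psi_k(N_0)$, $c_0=p_0=1$, and $p_m=(c_m/\psi')^{m/2}(a_1\cdots a_m)^{1/2}$. The conditions $N\ge1$ and $\Psi_k(N)\le\psi'$ say exactly that $N\ge p_m$ for all $m\ge0$. By (2), $p_m\le N_0e^{-\theta m}$. The maximum of $p_m$ is therefore attained at some $j\ge0$, and
$$
N=p_j\le N_0e^{-\theta j}.
$$
For $1\le m\le j$, we have $(a_1\cdots a_m/N^2)^{1/m}\le\psi'/c_m\le j\psi'$. If $j<d$, then $p_{j+1}\le p_j$ gives
$$
a_{j+1}\le\psi'\,\frac{(c_j/c_{j+1})^j}{c_{j+1}}\le e(j+1)\psi'.
$$
All later $a_i$ satisfy the same bound. Multiplying these inequalities shows that $\Psi_d(N)\le e(j+1)\psi'$. Since $(j+1)e^{-\theta j/2}\le2/\theta$ and $\theta\le1/2$,
$$
\Psi_d(N)\sqrt{N/N_0}\le2e^2\theta^{-1}\Psi_k(N_0)\le15\,\theta^{-1}\Psi_k(N_0).\qquad∎
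$$

### B.4 Proof of Lemma 4

**Step 1: close pairs are frequent.** Let $H(x,y)$ be the indicator that $\|x-y\|_M^2\le\Gamma_k(N)$. Among any $N$ points of $\Theta$, some pair has $H=1$. Turán's theorem implies that a graph on $j$ vertices with no independent set of size $N$ has at least $\frac j2(\frac jN-1)$ edges. Apply this to $j$ independent draws from any probability measure $\nu$ on $\Theta$. Taking expectations and letting $j\to\infty$ gives
$$
\iint H\,d\nu\,d\nu\ge1/N. \tag{13}
$$

**Step 2: repeated matching.** Set $w_0=1$ and define
$$
f_j(x,y)=w_j(x)w_j(y)H(x,y),\qquad w_{j+1}(x)=w_j(x)-\int f_j(x,y)\,\mu(dy).
$$
By induction, $0\le w_j\le1$. Let $\delta_j=\int w_j\,d\mu$. Applying (13) to $w_j\mu/\delta_j$, when $\delta_j>0$, gives $\delta_{j+1}\le\delta_j-\delta_j^2/N$. Thus $1/\delta_{j+1}\ge1/\delta_j+1/N$, and $\delta_j\le N/j$.

**Step 3: the kernel.** Let $J=\lceil N^{2/3}n^{1/3}\rceil$ and $f=\sum_{j<J}f_j$. Define
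$$
K_x(dy)=f(x,y)\,\mu(dy)+w_J(x)\,\delta_x(dy).
$$
This is a probability measure by telescoping. Symmetry of $f$ gives $\mu K=\mu$. The kernel moves mass only between close pairs, so $\langle M,V(\mu,K)\rangle\le\Gamma_k(N)$.

Finally, $f\le J$. Apply Lemma 1 to the first part of $K$, and bound the second part by its expected mass:
$$
\mathbb E\,{\rm TV}(\mu_nK,\mu)\le\tfrac12\sqrt{J/n}+N/J\le2(N/n)^{1/3}.\qquad∎
$$
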